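# Identifying Monotone Biomarker Cascades of Unknown Shape from Two Randomly Timed Visits per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease progression models reconstruct decades of biomarker change from a few noisy visits of subjects whose onset and rate of progression are unknown. We show that the curves can be identified without a parametric form for the curves, the population or the noise. We assume bounded, strictly monotone curves with exponential tails, and linear disease clocks with positive rates and a moment condition. Errors are independent with mean zero, and visit times are random and independent of the subject's effects.

With at least three biomarkers, two visits per subject determine every curve, up to the origin and unit of the disease scale. If visit times range over the whole line, continuity of the curves is enough. If the curves are bounded and analytic in a strip and rates are bounded, the visits may fall in an arbitrarily short window. Under the same conditions, a mixture of at most $Q$ unlabeled subtypes is identified from $6Q-3$ visits, and from three visits under a linear independence condition.

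One visit does not suffice. No fixed visit schedule suffices either, even for the order of logistic curves with errors of constant variance. We also give consistent estimators for a single cascade under uniform bounds. In a short window their nonparametric rate is logarithmic, and this is unavoidable.

**Keywords:** disease progression score; biomarkers; identifiability; self-modeling regression; subtypes

## 1. Introduction

A neurodegenerative disease lasts much longer than the studies that observe it. Each participant contributes a short, noisy piece of the disease course, taken at an unknown stage and traversed at an unknown speed. Jedynak et al. (2012) assembled these pieces by giving each subject a linear clock, the disease progression score (DPS), and each biomarker a logistic curve. Later models introduced flexible curves (Donohue et al., 2014), random time warps (Schiratti et al., 2017) and subtypes (Young et al., 2018). Oxtoby (2022) gives a review.

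All these methods raise the same question. Are the fitted curves determined by the data, or by the forms chosen for the curves, the population and the errors? A larger cohort does not obviously help, because each new subject brings two new unknowns and the stage of any one subject remains uncertain.

We answer this question for monotone curves, linear clocks and independent mean-zero errors. The answer depends on the timing of the visits. Under the conditions of section 3, two randomly timed visits identify a cascade of three or more curves, and finitely many visits identify a finite mixture of cascades. Visits on a fixed schedule can leave every ordering of the biomarkers possible, however many visits there are.

Section 2 recalls the DPS model. Section 3 gives our model and the reconstruction algorithm. The theorems are in section 4, and section 5 relates them to earlier work. The proofs are in the appendices.

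## 2. The biomarker cascade

Jack et al. (2010) hypothesized that the biomarkers of Alzheimer's disease become abnormal in sequence along a single axis. To estimate this cascade, Jedynak et al. (2012) modeled biomarker $k$ of subject $i$ at visit $j$ as

$$y_{ijk}=d_k+\frac{a_k}{1+e^{-b_k(\alpha_it_{ij}+\beta_i-c_k)}}+\sigma_k\varepsilon_{ijk}.\tag{1}$$

The errors are independent, with mean zero and variance one. The biomarkers are ordered by their inflection points $c_k$.

Their identifiability theorem asks whether the noise-free values of each individual subject determine the parameters. With a bounded number of visits, those values cannot be learned. A growing cohort reveals only the population distribution of the noisy measurements, and we study what that distribution determines.

## 3. Method

### 3.1. Principles

The reconstruction uses three observations.

1. A product of distinct measurements is unbiased for the product of their noise-free values, whatever the error distributions.
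2. A monotone curve, scaled to run from 0 to 1, is a distribution function. The mean of a product over two visits is then a joint distribution function in the two visit times.
3. A product such as "biomarker 1 abnormal and biomarker 2 still normal" is positive in mid-disease and vanishes at both ends. Such products separate the variability of the clocks from the shape of the curves.

### 3.2. Statistical model

Subjects are independent and identically distributed, and we omit the subject index. A subject has an unobserved subtype $q\in\{1,\dots,Q\}$, drawn with probability $\pi_q>0$, and an unobserved clock $(\alpha,\beta)$. We observe visit times $t=(t_1,\dots,t_J)$, labeled in random order, and

$$y_{jk}=U_k+V_k\,F^q_k(\alpha t_j+\beta)+\varepsilon_{jk},\qquad j\le J,\quad k\le K.\tag{2}$$

Thus each subject may also have their own floor $U_k$ and amplitude $V_k$. The subject reaches stage $z$ at time $Az+B$, where

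$$A=1/\alpha,\qquad B=-\beta/\alpha .$$

The vector $F^q=(F_1^q,\dots,F_K^q)$ is a *cascade*. Two cascades are *equivalent* if one map $s\mapsto\gamma_1s+\gamma_2$ with $\gamma_1>0$ transforms all the curves of one into those of the other. We make the following assumptions.

- **(H1)** Each $F_k^q$ is continuous and strictly increasing from 0 to 1, and approaches both limits exponentially fast. Different subtypes have inequivalent cascades.
- **(H2)** $\alpha>0$, and $A$ and $B$ have finite moments of all orders. Their joint law in each subtype is otherwise arbitrary.
- **(H3)** $V_k>0$. The pairs $(U_k,V_k)$ have finite moments of all orders and are independent of each other and of $(q,\alpha,\beta)$. The vector $t$ is independent of all these variables.
- **(H4)** Given all the variables above, the errors are independent, with mean zero and uniformly bounded variances.

The law of an error may depend on the stage. Binary items, ordinal scores and heteroscedastic measurements are therefore included. A decreasing biomarker is handled by changing its sign.

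We consider two designs.

- **Wide design (W).** The law of $t$ has support $\mathbb R^J$.
- **Short design (S).** The support of $t$ contains a nonempty open set, $\alpha$ is bounded, and each curve extends to a bounded holomorphic function on a strip around the real axis.

Under (S), time may be counted from enrollment, so that $\beta$ is the stage at enrollment and may reflect selective recruitment. The clock only needs to be linear during the window in which visits occur.

A quantity is *identified* if it agrees in any two models that satisfy the stated hypotheses and give the same law to $(t,y)$.

### 3.3. Calibration

For a single cascade, exactly one increasing affine change of the disease scale gives

$$EA=1,\qquad EB=0.\tag{3}$$

On this scale, each stage is labeled by the mean time at which subjects reach it. We call the resulting curves *calibrated*. The *center* of a calibrated curve is $\int s\,dF_k(s)$. For a logistic curve this is the inflection point.

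### 3.4. Reconstruction

Write $F_S=\prod_{k\in S}F_k$. Let $\mathcal V$ be the set of linear combinations of the $F_S$ with $S\neq\emptyset$. When there are subtypes, such a combination is evaluated on the subject's own cascade. For a polynomial $P$ and $H_1,\dots,H_l\in\mathcal V$ with $l\le J$, define the *bracket*

$$[P;H_1,\dots,H_l]=E\int P(Az_1+B,\dots,Az_l+B)\,dH_1(z_1)\cdots dH_l(z_l).\tag{4}$$

Lemma 1 in Appendix A shows that the law of the data determines every bracket.

For a single cascade, put

$$\mu_m(H)=\int z^m\,dH(z),\qquad g_{r,j}=E[A^rB^j],\qquad D=F_1(1-F_2).$$

Let $D_r=D$ for even $r$ and $D_r=F_3D$ for odd $r$.

**Algorithm 1.** Start from $g_{0,0}=g_{1,0}=1$, $g_{0,1}=0$ and $\mu_1(H)=[z;H]$. For $m=2,3,\dots$:

1. For $j=0,\dots,m-2$, put $r=m-j$ and obtain $g_{r,j}$ from $[z'^{\,j}(z-z')^r;D_r,D]$.
2. Obtain $g_{1,m-1}$ from $[zz'^{\,m-1};D,F_1]$.
3. Obtain $g_{0,m}$ from $[zz'^{\,m-1};F_1,F_1]$.
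4. For $H\in\mathcal V$, obtain $\mu_m(H)$ from $[z^m;H]$.

We prove that each step is one linear equation in one unknown, whose coefficient never vanishes.

## 4. Results

### 4.1. Two visits determine a cascade

**Theorem 1.** *Assume (H1)–(H4), and (W) or (S). Let $Q=1$, $K\ge3$ and $J\ge2$. Then the calibrated curves $F_1,\dots,F_K$ are identified on the whole real line. So are the mean floors $EU_k$, the mean amplitudes $EV_k$, and all joint moments of the calibrated $(A,B)$. If $Ee^{\gamma(A+|B|)}<\infty$ for some $\gamma>0$, the joint law of the calibrated $(A,B)$ is identified.*

There is no exceptional set. The curves may coincide, onset and rate may be dependent, and their law may be discrete or degenerate.

Independence between biomarkers can be exchanged for more visits.

**Corollary 1.** *Let $Q=1$, $K\ge1$ and $J\ge5$. Suppose that each biomarker taken alone satisfies (H1)–(H4), and (W) or (S). Then the conclusions of Theorem 1 hold, whatever the dependence between the errors, floors and amplitudes of different biomarkers.*

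### 4.2. Unlabeled subtypes

For a nonempty proper subset $S$ of the biomarkers, define

$$w_q(S)=\int\prod_{k\in S}F_k^q(s)\prod_{k\notin S}\bigl(1-F^q_k(s)\bigr)\,ds .$$

This measures how long subtype $q$ spends with exactly the biomarkers in $S$ abnormal. We call $w_q\in\mathbb R^{2^K-2}$ its *dwell vector*.

**Theorem 2.** *Assume (H1)–(H4), and (W) or (S), with $K\ge3$. Consider either of the following classes:*

*(a) models with $J\ge3$ and linearly independent dwell vectors;*

*(b) models with at most $Q$ subtypes and $J\ge6Q-3$.*

*Within either class, the number of subtypes and their cascades are identified, up to relabeling and equivalence. If $A+|B|$ has an exponential moment, the proportions $\pi_q$ and the law of the calibrated clock in each subtype are also identified.*

The condition in (a) holds for almost every choice of $Q\le2^K-2$ logistic cascades. With seven biomarkers, this allows up to 126 subtypes.

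### 4.3. Limits of identification

**Theorem 3.** *Let $K\ge2$ and $Q=1$. The following examples exist, all satisfying (H1)–(H4).*

*(a) **One visit is not enough.** For $J=1$, there are two models with inequivalent cascades that give the same law to the data for every law of the visit time. Both have bounded rates and curves that are bounded and holomorphic in a strip.*

*(b) **Scheduled visits are not enough.** Fix any $J$ and any visit times common to all subjects. There is one law of the data that model (1) produces under each of the $K!$ strict orderings of $c_1,\dots,c_K$. In these models $\alpha=1$, $\beta\in[0,1]$ and every error has variance one.*

*(c) **In a short window, smoothness is not enough.** Fix any $J$ and $h>0$. There are two models with inequivalent $C^\infty$ cascades, $\alpha=1$ and $\beta\in[0,1]$, that give the same law to the data for every law of $t$ on $[0,h]^J$.*

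In (b), the variance of an error is constant but its shape depends on the stage, as model (1) permits. Under these assumptions, no method is consistent for the ordering on a fixed schedule.

### 4.4. Estimation

Let $Q=1$, $J=2$ and $K\ge3$, with $n$ subjects. Fix $\Lambda\ge3$. Let $\mathcal C$ be the class of models satisfying (H1)–(H4) together with the following conditions.

- **(B1)** $\alpha,V_k\in[1/\Lambda,\Lambda]$ and $|\beta|,|U_k|\le\Lambda$. Error variances are at most $\Lambda$. For $s\geq0$, $F_k(-s)+1-F_k(s)\le\Lambda e^{-s/\Lambda}$.
- **(B2)** Each $F_k$ is holomorphic and bounded by $\Lambda$ on $|\operatorname{Im}s|<1/\Lambda$.

For a set $R$ of pairs $(j,k)$, let $Y_R=\prod_{(j,k)\in R}y_{jk}$ and $M_R(t)=E[Y_R\mid t]$. The *product least squares estimator* minimizes

$$\sum_{\text{subjects}}\ \sum_R\bigl(Y_R-M_R(t)\bigr)^2\tag{5}$$

over the curves and the laws of the subject effects allowed in $\mathcal C$. It does not fit individual scores or an error distribution.

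**Theorem 4.** *In (a)–(c), let $t$ have a fixed density on $[0,h]^2$ that is bounded away from zero.*

*(a) The estimator (5) recovers the calibrated curves consistently in the supremum norm on $\mathbb R$, uniformly over $\mathcal C$. Each fixed moment $\mu_m(F_k)$ has error $O_P((\log n)^{-\gamma})$ for some $\gamma>0$, uniformly over $\mathcal C$.*

*(b) There are pairs of models in $\mathcal C$ in which the centers of $F_1$ and $F_2$ are in opposite orders and separated by a constant multiple of $1/\log n$, while the total variation distance between the two sample laws tends to zero.*

*(c) Suppose that (B1) holds and the curves are logistic, with $b_k\in[1/\Lambda,\Lambda]$ and $|c_k|\le\Lambda$. Minimizing (5) over these models estimates the calibrated $b_k$ and $c_k$ with error $O_P(\exp\{-\gamma(\log n)^{1/3}\})$ for some $\gamma>0$.*

*(d) Suppose instead that $t$ has a known density $p(t)\ge c(1+|t|)^{-\Lambda}$ on $\mathbb R^2$, with $c>0$. At every model satisfying (H1)–(H4) and (B1), an empirical version of Algorithm 1 estimates each calibrated $\mu_m(F_k)$ with error $O_P(n^{-1/2}(\log n)^{C_m})$. Condition (B2) is not needed.*

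We do not claim that the exponents in (a) and (c), or the logarithmic factor in (d), are optimal.

## 5. Discussion

For one biomarker, model (2) is the shape-invariant model of Lawton et al. (1972). The consistency theory of Kneip and Gasser (1988) lets the number of observations per curve grow. In disease progression, Chen et al. (2022) prove identifiability of subtypes and entry delays for noise-free polynomial trajectories with a known link. Ding et al. (2026) prove identifiability for an anchored spline model. To our knowledge, no earlier result identifies curves of unknown shape from boundedly many visits when onset, rate and noise all have unspecified laws.

General identification theorems for latent variables need hypotheses that we do not make. Hu and Schennach (2008) assume that certain operators are injective. Gassiat et al. (2022) assume noise that is independent of the signal. In item response theory, nonparametric identification is obtained as the number of items grows (Douglas, 2001; He, 2023). With finitely many items and a free latent distribution it can fail (Haberman, 2005; Cui and Xu, 2026). Theorem 3(b) is a longitudinal version of that failure, and Theorem 1 shows that random timing removes it.

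Several ingredients are borrowed.

- Reading a regression on an independent covariate as a distribution function is the special regressor device (Lewbel, 2000). Fox et al. (2012) exploit the logistic function to identify a mixing distribution from local covariate variation.
- When $A$ is constant, recovering the components of $(Z+B,Z'+B)$ is the problem of Kotlarski (1967). Recovery of a location-scale type from small samples was studied by Prokhorov (1965).
- Theorem 2(a) uses a three-way array, as in Kruskal (1977) and Allman et al. (2009). The $2Q-1$ groups of visits in Theorem 2(b) parallel Vandermeulen and Scott (2019).

The new step is the use of $D$ and $F_3D$. They make the moment equations triangular when both location and scale are random, and monotonicity keeps every diagonal coefficient nonzero.

The results have limits. Rates must be positive, and visit times must not respond to the subject's condition. Short windows rely on analytic continuation, and Theorems 3(c) and 4(b) show that this fragility belongs to the problem. We have not settled the case of two biomarkers with two visits, and we do not claim that the visit counts in Corollary 1 and Theorem 2 are minimal.

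## 6. Conclusion

Under (H1)–(H4) and either random design, the DPS model remains identified when the logistic shape is dropped and the single common progression is replaced by finitely many subtypes. For one cascade of at least three biomarkers, two visits are necessary and sufficient. Random visit times can thus supply information that no number of scheduled visits provides.

## Appendix A. Identification of one cascade

The proof uses the fact that the data determine the brackets. This is deferred to Lemma 1.

**Proof of Theorem 1.** Calibrate the model by (3). Lemma 1 identifies $EU_k$, $EV_k$ and all brackets with one or two arguments.

We show by induction on $m$ that the brackets determine $g_{r,j}$ for $r+j\le m$, and $\mu_l(H)$ for $l\le m$ and $H\in\mathcal V$. The masses $\mu_0(H)$ are known, since $\mu_0(F_S)=1$. The case $m=1$ follows from (3), which gives $[z;H]=\mu_1(H)$.

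Let $m\ge2$, and suppose that the claim holds for $m-1$.

*Step 1.* For $0\le j\le m-2$ and $r=m-j$, expanding $(Az'+B)^jA^r(z-z')^r$ gives

$$[z'^{\,j}(z-z')^r;D_r,D]=\sum_{i=0}^j\binom ji g_{m-i,i}\iint z'^{\,j-i}(z-z')^r\,dD_r(z)\,dD(z').\tag{A.1}$$

Both $D_r$ and $D$ vanish at $\pm\infty$, so $\mu_0(D_r)=\mu_0(D)=0$. Each double integral is therefore a combination of products $\mu_l(D_r)\mu_{l'}(D)$ with $l,l'\ge1$ and $l+l'\le m$. Both indices are at most $m-1$, so these integrals are known.

By integration by parts, the coefficient of $g_{r,j}$ in (A.1) is

$$\nu_r=\iint(z-z')^r\,dD_r(z)\,dD(z')=-r(r-1)\iint(z-z')^{r-2}D_r(z)D(z')\,dz\,dz'.\tag{A.2}$$

The boundary terms vanish because the tails are exponential. For even $r$, the last integral is positive because $D>0$. For odd $r$, symmetrizing in $z$ and $z'$ turns it into

$$\frac12\iint(z-z')^{r-2}\bigl(F_3(z)-F_3(z')\bigr)D(z)D(z')\,dz\,dz'.$$

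This is positive because $F_3$ is strictly increasing. Hence $\nu_r\ne0$ for all $r\ge2$. Taking $j=0,\dots,m-2$ in turn determines $g_{m,0},\dots,g_{2,m-2}$.

*Steps 2 and 3.* For $H\in\mathcal V$,

$$[zz'^{\,m-1};H,F_1]=\sum_{i=0}^{m-1}\binom{m-1}i\mu_{m-1-i}(F_1)\Bigl(\mu_1(H)\,g_{m-i,i}+\mu_0(H)\,g_{m-1-i,i+1}\Bigr).$$

For $H=D$, the only unknown is $g_{1,m-1}$. Its coefficient is $\mu_1(D)=-\int D\neq0$. For $H=F_1$, the only remaining unknown is $g_{0,m}$, with coefficient 1.

*Step 4.* In

$$[z^m;H]=\sum_{i=0}^m\binom mi g_{m-i,i}\,\mu_{m-i}(H),\tag{A.3}$$

the only unknown is now $\mu_m(H)$. Its coefficient is $EA^m>0$. This completes the induction.

A distribution with an exponential moment is determined by its moments. This applies to each $F_k$ by (H1), and to $(A,B)$ under the additional hypothesis. ∎

**Lemma 1.** *Assume (H1)–(H4), and (W) or (S), with any $Q$, $J$ and $K$. The law of $(t,y)$ determines $EU_k$ and $EV_k$. It also determines the functions*

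$$t\longmapsto E\prod_{j=1}^JH_j(\alpha t_j+\beta),\qquad t\in\mathbb R^J,\quad H_j\in\mathcal V\cup\{1\},\tag{A.4}$$

*and all brackets (4).*

**Proof.** Put $x_{jk}=F_k^q(\alpha t_j+\beta)$. By (H3) and (H4), $Y_R$ is integrable and

$$M_R(t)=E\prod_{(j,k)\in R}(U_k+V_kx_{jk}),$$

where $t$ is held fixed on the right. This function is continuous, so it is determined on the support of $t$. Under (W), that support is $\mathbb R^J$. Under (S), dominated convergence makes $M_R$ holomorphic on a product of strips. Its values on a real open set then determine it on $\mathbb R^J$.

Take $R=\{(1,k),\dots,(r,k)\}$. Send $l$ of these visit times to $+\infty$ and the others to $-\infty$. The limit of $M_R$ is $E[(U_k+V_k)^lU_k^{r-l}]$. Thus all joint moments of $(U_k,V_k)$ of order at most $J$ are determined.

For sets $R'\subseteq R$, let $r'_k$ and $r_k$ count their measurements of biomarker $k$. By (H3),

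$$M_R(t)=\sum_{R'\subseteq R}\Bigl(\prod_kE\bigl[U_k^{r_k-r'_k}V_k^{r'_k}\bigr]\Bigr)\,E\prod_{(j,k)\in R'}x_{jk}.\tag{A.5}$$

The coefficients are known, and the coefficient for $R'=R$ is positive. Induction on $|R|$ determines every $E\prod_Rx_{jk}$. Linearity gives (A.4).

Finally, let $S_1,\dots,S_l$ be nonempty. Given the subtype, draw independent variables $Z_j$ with distribution functions $F^q_{S_j}$, independently of the clock. Since $\alpha>0$,

$$E\prod_{j\le l}F^q_{S_j}(\alpha t_j+\beta)=P(AZ_1+B\le t_1,\dots,AZ_l+B\le t_l).$$

The law of $(AZ_j+B)_{j\le l}$ is therefore determined. Its moments are finite, and they are the brackets with arguments $F_{S_j}$. The other brackets follow by linearity. ∎

**Proof of Corollary 1.** Apply Lemma 1 to biomarker 1 alone, and set $t_1=t_2=t_3$ and $t_4=t_5$ in (A.4). This determines

$$E\bigl[F_1(\alpha t+\beta)^l\,F_1(\alpha t'+\beta)^{l'}\bigr],\qquad l\le3,\quad l'\le2.$$

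These functions give every bracket that Algorithm 1 needs for the cascade $(F_1,F_1,F_1)$. Hence all $g_{r,j}$ are identified. Lemma 1 applied to biomarker $k$ alone gives $EU_k$, $EV_k$ and $[z^m;F_k]$. Equation (A.3) then gives all moments of $F_k$. ∎

## Appendix B. Identification of subtypes

Let $G_q$ be the law of $(A,B)$ in subtype $q$, with expectation $E_q$. Both parts of the proof use some visits to isolate one subtype and two further visits to run Algorithm 1.

**Proof of Theorem 2(a).** Let $\mathcal V_0\subset\mathcal V$ be spanned by the products that define the dwell vector. Regard $w_q$ as the linear functional $H\mapsto\int H\,ds$ on $\mathcal V_0$. For a subject of subtype $q$,

$$\int H(\alpha t+\beta)\,dt=A\,w_q(H).$$

Integrating (A.4) over three visit times therefore determines

$$T(H,H',H'')=\sum_q\pi_qE_q[A^3]\,w_q(H)\,w_q(H')\,w_q(H'').$$

Since the $w_q$ are linearly independent, the rank of $T(H,\cdot,\cdot)$ equals the number of $q$ with $w_q(H)\ne0$. Call $H$ a *selector* if this rank is one.

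Every subtype has a selector, by linear independence. Two selectors pick the same subtype exactly when their rank-one forms are proportional. These properties depend only on $T$. They therefore give a bijection between the subtypes of any two models in the class that have the same data law.

Let $H$ select $q$. Integrating (A.4) over the third visit alone gives

$$\pi_qw_q(H)\,E_q\bigl[A\,H_1(\alpha t_1+\beta)H_2(\alpha t_2+\beta)\bigr].$$

Divide by the value at $H_1=H_2=1$. The result is (A.4) for the single cascade $F^q$, with clock law proportional to $A\,dG_q$. That law satisfies (H2), so the proof of Theorem 1 identifies $F^q$ up to equivalence.

Put the matching cascades of the two models on a common scale. Then $w_q(H)$ is the same in both, and so are all moments of the finite measure $\pi_qA\,dG_q$. An exponential moment makes this measure unique. Dividing it by $A$ gives $\pi_qG_q$. ∎

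To justify the remark after Theorem 2, take unit slopes, with $c_k=0$ for $k\in S$ and $c_k=L$ otherwise. As $L\to\infty$, the dwell vector divided by $L$ tends to the coordinate vector of $S$. Choosing $Q$ different sets $S$ makes some $Q\times Q$ minor of the dwell vectors nonzero. This minor is real-analytic in the slopes and inflection points, so it is nonzero almost everywhere.

For part (b), a *contrast of degree $r$* is a finite sum

$$\lambda(F)=\sum\int P\,dH_1\,dH_2\,dH_3,\qquad H_1,H_2,H_3\in\mathcal V,$$

in which each polynomial $P$ is homogeneous of degree $r$ and invariant under a common translation of its arguments. Replacing $z_j$ by $Az_j+B$ multiplies a contrast by $A^r$. In particular, whether it vanishes depends only on the equivalence class of $F$. Lemma 2 below shows that contrasts separate these classes.

**Proof of Theorem 2(b).** Place contrasts $\lambda_1,\dots,\lambda_l$, of total degree $r$, on disjoint triples of visits. If $3l\le J$, Lemma 1 determines

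$$\sum_q\pi_qE_q[A^r]\prod_{i=1}^l\lambda_i(F^q).\tag{B.1}$$

Suppose that two models have the same data law, and that a cascade $F$ of the first is equivalent to no cascade of the second. The two models contain at most $2Q-1$ other cascades. For each of them, Lemma 2 gives a contrast that vanishes there but not at $F$. With these contrasts, (B.1) is nonzero in the first model and zero in the second. This is a contradiction, because $3(2Q-1)\le J$. By symmetry, the two models have the same cascades.

Put matching cascades on a common scale, and fix $q$. Use at most $Q-1$ contrasts to remove the other subtypes. At least two visits remain. They give the brackets of $F^q$ under the measure $\pi_qA^r\,dG_q$, multiplied by a known nonzero constant. As in part (a), the moments of this measure agree in the two models. An exponential moment then identifies $\pi_qG_q$. ∎

**Lemma 2.** *Let $K\ge3$, and let $F$ and $\tilde F$ be inequivalent cascades satisfying (H1). There is a contrast with $\lambda(\tilde F)=0$ and $\lambda(F)\ne0$.*

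**Proof.** Rescale both cascades so that $\mu_1(F_1)=0$ and $\int D=1$. They are still different. Since moments determine the curves, there is a least $r\ge1$ such that $\mu_r(F_S)$ differs between them for some $S$. Define

$$\lambda_1(F)=\iiint(z-z')^{r-1}(z-z'')\,dF_S(z)\,dF_1(z')\,dF_1(z'').$$

Under our scaling, this equals $\mu_r(F_S)$ plus a polynomial in moments of order less than $r$. Hence $\lambda_1(F)\ne\lambda_1(\tilde F)$.

If $r\ge2$, let $\lambda_0=\nu_r$ from (A.2). It is nonzero and involves only moments of order less than $r$. If $r=1$, let

$$\lambda_0=\iint(z-z')\,dD(z)\,dF_1(z')=-1.$$

In either case, adding a third integration against $dF_1$ makes $\lambda_0$ a contrast of degree $r$. It has the same nonzero value at both cascades. The contrast

$$\lambda=\lambda_1-\frac{\lambda_1(\tilde F)}{\lambda_0(\tilde F)}\,\lambda_0$$

has the required properties. ∎

## Appendix C. Counterexamples

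Throughout this appendix, $U_k=0$ and $V_k=1$. The slopes $b_1,\dots,b_K$ are positive and linearly independent over the rationals.

**Proof of Theorem 3(a).** Use conditionally independent binary measurements. The law of the data then depends only on the laws of $AZ_S+B$ for nonempty $S$, where $Z_S$ has distribution function $F_S$.

Take $F_k(s)=1/(1+e^{-b_ks})$. After multiplication by $\prod_k(1+e^{b_ks})$, the $2^K$ functions $F_S$ span the same space as $2^K$ distinct exponentials. They are therefore linearly independent. So are the $\ell=2^K-1$ characteristic functions $\varphi_S$ of the $Z_S$.

These characteristic functions are analytic near the real axis, so they remain independent on $(0,\infty)$. Choose $A_1,\dots,A_\ell>0$ such that the matrix

$$\Phi(\xi)=\bigl(\varphi_S(A_i\xi)\bigr)_{S,i}$$

is invertible at $\xi=1$. Its determinant vanishes at zero to some finite order $r$.

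Choose a nonzero real function $\psi$, a polynomial times $e^{-s^2}$, that satisfies the finitely many linear conditions

$$\int s^l\psi(s)F_S(s)\,ds=0,\qquad 0\le l\le r,\quad S\subseteq\{2,\dots,K\}.$$

Put $\tilde F_1=F_1+\delta\psi$ and leave the other curves unchanged. For small $\delta>0$, this cascade satisfies (H1) and is bounded and holomorphic in a strip. It is not equivalent to $F$, since only the identity map preserves $F_2$.

The matrix for $\tilde F$ is $\Phi+\delta\Psi$, where $\Psi(\xi)=O(\xi^{r+2})$. Let $\mathbf 1$ be the vector of ones. Then $\kappa=\Phi^{-1}\Psi\mathbf 1$ is analytic near zero, with $\kappa(0)=0$ and $\kappa(-\xi)=\overline{\kappa(\xi)}$.

We use three standard facts about the Gevrey class of order 2 (Rodino, 1993). It contains cutoff functions with arbitrarily small support. It is closed under multiplication by analytic functions. Its compactly supported members have Fourier transforms that are $O(e^{-c|x|^{1/2}})$.

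Let $\chi$ be a real even cutoff in this class, equal to 1 near zero and supported where $\kappa$ is analytic. Square the inverse transform of a much narrower such cutoff, convolve with $e^{-|x|^{1/3}}$, and normalize. This gives a density $\rho$ whose transform $\hat\rho$ is supported where $\chi=1$.

Let $v_i$ be the inverse transform of $\kappa_i\chi\hat\rho$. It is real and has integral zero. The inequality $\bigl||x-y|^{1/3}-|x|^{1/3}\bigr|\le|y|^{1/3}$ gives

$$\rho(x)\asymp e^{-|x|^{1/3}},\qquad |v_i|\le C\rho .$$

For small $\delta$, define two models by

$$\begin{aligned}
&\text{curves }\tilde F:&&P(A=A_i,\ B\in dx)=\ell^{-1}\rho(x)\,dx,\\
&\text{curves }F:&&P(A=A_i,\ B\in dx)=\ell^{-1}\bigl(\rho(x)+\delta v_i(x)\bigr)\,dx .
\end{aligned}$$

Both are probability laws with bounded rates and finite moments. In both, the vector of characteristic functions of $AZ_S+B$ is $\ell^{-1}\hat\rho\,(\Phi+\delta\Psi)\mathbf 1$. ∎

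**Proof of Theorem 3(b).** Given a noise-free value $x\in[0,1]$, put $u=x-\tfrac12$. Let the measurement equal $\tfrac12\pm\tfrac32$ with probabilities $\tfrac29(1+u^2)\pm\tfrac u3$, and equal $\tfrac12$ otherwise. Its mean is $x$ and its variance is 1. The probabilities are quadratic in $x$, so the data law depends only on

$$E\prod_{j,k}x_{jk}^{e_{jk}},\qquad e_{jk}\in\{0,1,2\}.\tag{C.1}$$

Let $\alpha=1$, and let $\beta$ have a density $\rho$ on $[0,1]$. Put

$$u_{jk}=e^{b_k(t_j+\beta-c_k)},\qquad W_c(\beta)=\prod_{j,k}(1+u_{jk})^2 .$$

Since $x_{jk}=u_{jk}/(1+u_{jk})$, each product in (C.1) is a fixed linear combination of terms $W_c^{-1}\prod u_{jk}^{e'_{jk}}$ with $e'_{jk}\in\{0,1,2\}$. For fixed times and slopes, (C.1) thus depends only on the numbers

$$e^{-\sum_kN_kb_kc_k}\int_0^1e^{(N\cdot b)\beta}\,\frac{\rho(\beta)}{W_c(\beta)}\,d\beta,\qquad N\in\{0,\dots,2J\}^K.\tag{C.2}$$

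Start from $c=0$ and $\rho=1$. The exponentials $e^{(N\cdot b)\beta}$ are distinct, so their Gram matrix on $[0,1]$ is invertible. For each $c$ there is therefore a linear combination $v_c$ of them such that

$$\rho_c=W_c\,(W_0^{-1}+v_c)$$

leaves all the numbers (C.2) unchanged. Moreover, $v_c\to0$ uniformly as $c\to0$.

For small $c$, $\rho_c$ is positive. It has integral 1, because the total mass is among the quantities (C.1). Every neighborhood of $c=0$ contains all $K!$ strict orderings. ∎

**Proof of Theorem 3(c).** Let $F_k(s)=\theta_ke^{b_ks}$ on $[0,1+h]$, with small $\theta_k>0$. Extend these to $C^\infty$ curves satisfying (H1). Take binary measurements, $\alpha=1$, and a density $\rho$ for $\beta$ on $[0,1]$.

For all $t\in[0,h]^J$, the conditional law of the data depends on $(\theta,\rho)$ only through

$$\prod_k\theta_k^{N_k}\int_0^1e^{(N\cdot b)\beta}\rho(\beta)\,d\beta,\qquad N\in\{0,\dots,J\}^K.$$

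By the Gram matrix argument of part (b), a small change in $\theta_1$ can be offset by a small change in $\rho=1$. The two cascades are inequivalent, because $F_2$ is unchanged and $F_1$ is not. ∎

## Appendix D. Rates of estimation

Constants may depend on $\Lambda$, $K$, the design and the moment order $m$. The proof uses a stability estimate, deferred to Lemma 3.

Give the curves the topology of uniform convergence, and the laws of the subject effects the topology of weak convergence. By Montel's theorem and the tail bound, the set of these parameters allowed in $\mathcal C$ is compact. Limit curves are strictly increasing, since they are nondecreasing, analytic and nonconstant. The calibrated curves, all the moments, and the restrictions of the $M_R$ to bounded sets depend continuously on the parameters. The logistic family in part (c) is a compact subset of such a class with a larger $\Lambda$.

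**Proof of Theorem 4(a) and (c).** On $[0,h]^2$, the functions $M_R$ and $M_R^2$ lie in a fixed ball of the Sobolev space $W^{2,2}$. Point evaluations are uniformly bounded functionals on this Hilbert space, and $EY_R^2\le C$.

Computing variances in the dual space shows that the sample means of $Y_Rf(t)$ and $f(t)$ are within $O_P(n^{-1/2})$ of their expectations, uniformly over $f$ in the ball. The minimizer of (5) therefore satisfies

$$\sum_R\|\hat M_R-M_R\|^2_{L^2([0,h]^2)}=O_P(n^{-1/2}).$$

The differences are uniformly Lipschitz, so their supremum on the square is $O_P(n^{-1/8})$. With probability tending to one, uniformly over the class, it is at most $\eta_n=n^{-1/9}$.

Consider the compact set of pairs of models whose calibrated curves differ by at least a given $\delta>0$. On this set, $\max_R\sup_{[0,h]^2}|M_R-\tilde M_R|$ is continuous. It is positive by the proof of Theorem 1, and hence bounded away from zero. This proves uniform consistency.

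For the rates, note that $\hat M_R-M_R$ is holomorphic and uniformly bounded on $\Omega^2$, where $\Omega$ is a fixed strip. Let $\omega$ be the harmonic measure of the slit $[0,h]$ in $\Omega\setminus[0,h]$, extended by 1 on the slit. The two-constants theorem (Ransford, 1995) says that a holomorphic function bounded by 1 on $\Omega$ and by $\eta\le1$ on the slit is bounded by $\eta^{\omega(t)}$ at $t$. Applying it in each variable gives

$$\sup_{[-L,L]^2}|\hat M_R-M_R|\le C\eta_n^{\,\omega_L^2},\qquad\omega_L=\min_{|t|\le L}\omega(t).$$

Harnack's inequality along the strip gives $\omega_L\ge ce^{-CL}$. Take $L$ to be a small multiple of $\log\log n$, so that $\omega_L^2\ge(\log n)^{-1/2}$ for large $n$. Lemma 3 then proves the rate in (a).

For logistic curves, $\Omega$ may be enlarged by the two half-planes $|\operatorname{Re}t|>t_0$, with $t_0$ a large constant. Harnack's inequality in a half-plane gives $\omega_L\ge c/L$. Take $L=(\log n)^{1/3}$ in Lemma 3. Since $dF_k$ has mean $c_k$ and variance $\pi^2/(3b_k^2)$, part (c) follows. ∎

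**Proof of Theorem 4(b).** Take $\alpha=1$, $\beta=0$, $U_k=0$, $V_k=1$ and standard Gaussian errors. Let every curve be $F(s)=1/(1+e^{-s})$, except that

$$F_1^\pm(s)=F(s)\pm\delta e^{-s_n}e^{-\cosh(s-s_n)},\qquad s_n=h+\log(2\log n).$$

On the real line, the perturbation and its derivative are at most $C\delta e^{-|s|}$ in absolute value. On $|\operatorname{Im}s|<\pi/2$, the perturbation is bounded by $\delta$. Since $F'(s)\ge e^{-|s|}/4$, both models belong to $\mathcal C$ for a small fixed $\delta$.

The centers of $F_1^\pm$ are $\mp c/\log n$, and the center of $F_2$ is zero. On $[0,h]$ the perturbation is at most $\delta/n$. The Kullback–Leibler divergence between the two sample laws is therefore $O(1/n)$. ∎

**Proof of Theorem 4(d).** Let $L=(\log n)^2$. For a bounded function $v$ supported in $[-L-1,L+1]^2$, the sample mean of $v(t)Y_R/p(t)$ is unbiased for $\int vM_R$. Its variance is at most $C\|v\|_\infty^2L^{\Lambda+2}/n$.

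Estimate the limits of $M_R$ at infinity by its averages over unit squares at the corners $(\pm L,\pm L)$. Invert (A.5), and estimate the brackets by restricting (D.1) below to $[-L,L]^2$. For fixed $m$, this uses finitely many sample means, with $\|v\|_\infty\le CL^m$. The truncation errors are $O(L^me^{-cL})$.

Every required bracket thus has error $O_P(n^{-1/2}L^{C_m})$. Algorithm 1 up to degree $m$ is a rational map whose denominators are nonzero at the true model. It is therefore locally Lipschitz, which proves the claim. ∎

**Lemma 3.** *Suppose that two models in $\mathcal C$ satisfy $|M_R-\tilde M_R|\le\eta$ on $[-L,L]^2$ for every $R$, where $L\ge1$. Then their calibrated curves satisfy*

$$|\mu_m(F_k)-\mu_m(\tilde F_k)|\le C_mL^m\bigl(\eta+e^{-cL}\bigr).$$

**Proof.** By (B1), the values of $M_R$ at $(\pm L,\pm L)$ are within $Ce^{-cL}$ of their limits. The moments of $(U_k,V_k)$ of order at most two therefore differ between the models by at most $C(\eta+e^{-cL})$. Inverting (A.5), the same bound holds for the functions (A.4) on the square, when the $H_j$ are products of the curves.

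For $l\ge1$ and real $x$,

$$x^l=l\int t^{l-1}\bigl(1_{t>0}-1_{x\le t}\bigr)\,dt .$$

Put $\bar H(t)=\mu_0(H)1_{t>0}-H(\alpha t+\beta)$. Then, for $l,l'\ge1$,

$$\begin{aligned}
[z^l;H]&=l\int t^{l-1}E\bar H(t)\,dt,\\
[z^lz'^{\,l'};H,H']&=ll'\iint t^{l-1}t'^{\,l'-1}E\bigl[\bar H(t)\bar H'(t')\bigr]\,dt\,dt'.
\end{aligned}\tag{D.1}$$

Brackets with a zero exponent reduce to brackets with one argument. By (B1), $|\bar H(t)|\le Ce^{-c|t|}$. Splitting the integrals at $\pm L$ shows that the brackets used by Algorithm 1 up to degree $m$ differ by at most $C_mL^m(\eta+e^{-cL})$.

The algorithm applies finitely many arithmetic operations to these bounded quantities. Its divisors are $\nu_r$, $\mu_1(D)$ and $EA^r$, with $r\le m$. They are continuous and nonzero on a compact set, and hence bounded away from zero. The same bound therefore holds for the outputs, with a larger $C_m$. ∎

## References

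Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics. 2009; 37:3099–3132.

Chen IY, Krishnan RG, Sontag D. Clustering interval-censored time-series for disease phenotyping. Proc. AAAI Conference on Artificial Intelligence. 2022.

Cui C, Xu G. Identifiability of latent variable models with flexible latent distributions. 2026. arXiv:2611.23052.

Ding S, Zhang Y, Tian X, Guo Y, Zhao Y. ELPAC: Endpoint-anchored latent progression with stage-varying multimodal coordination. 2026. arXiv:2611.08541.

Donohue MC, et al. Estimating long-term multivariate progression from short-term data. Alzheimer's & Dementia. 2014; 10:S400–S410.

Douglas JA. Asymptotic identifiability of nonparametric item response models. Psychometrika. 2001; 66:531–540.

Fox JT, Kim K, Ryan SP, Bajari P. The random coefficients logit model is identified. Journal of Econometrics. 2012; 166:204–212.

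Gassiat É, Le Corff S, Lehéricy L. Deconvolution with unknown noise distribution is possible for multivariate signals. Annals of Statistics. 2022; 50:303–323.

Haberman SJ. Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24. 2005.

He Y. Extended asymptotic identifiability of nonparametric item response models. 2023. arXiv:2310.20165.

Hu Y, Schennach SM. Instrumental variable treatment of nonclassical measurement error models. Econometrica. 2008; 76:195–216.

Jack CR, et al. Hypothetical model of dynamic biomarkers of the Alzheimer's pathological cascade. Lancet Neurology. 2010; 9:119–128.

Jedynak BM, et al. A computational neurodegenerative disease progression score: method and results with the Alzheimer's Disease Neuroimaging Initiative cohort. NeuroImage. 2012; 63:1478–1486.

Kneip A, Gasser T. Convergence and consistency results for self-modeling nonlinear regression. Annals of Statistics. 1988; 16:82–112.

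Kotlarski I. On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics. 1967; 20:69–76.

Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra and its Applications. 1977; 18:95–138.

Lawton WH, Sylvestre EA, Maggio MS. Self modeling nonlinear regression. Technometrics. 1972; 14:513–532.

Lewbel A. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. Journal of Econometrics. 2000; 97:145–177.

Oxtoby NP. Data-driven disease progression modelling. 2022. arXiv:2211.05786.

Prokhorov YuV. On a characterization of a class of probability distributions by distributions of some statistics. Theory of Probability and its Applications. 1965; 10:438–445.

Ransford T. Potential Theory in the Complex Plane. Cambridge University Press; 1995.

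Rodino L. Linear Partial Differential Operators in Gevrey Spaces. World Scientific; 1993.

Schiratti JB, Allassonnière S, Colliot O, Durrleman S. A Bayesian mixed-effects model to learn trajectories of changes from repeated manifold-valued observations. Journal of Machine Learning Research. 2017; 18(133):1–33.

Vandermeulen RA, Scott CD. An operator theoretic approach to nonparametric mixture models. Annals of Statistics. 2019; 47:2704–2733.

Young AL, et al. Uncovering the heterogeneity and temporal complexity of neurodegenerative diseases with Subtype and Stage Inference. Nature Communications. 2018; 9:4273.
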